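# Rigidity and minimax rates for local polynomial expansions of functional regression in finitely many locating functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many local polynomial estimators for functional data replace the increment of the covariate by a scalar locating function. Their higher-order bias rests on an expansion of the regression operator in powers of that function, and we study what such an expansion implies. On a Hilbert space, we allow $m$ linear locating functions, which may change arbitrarily from point to point, and require a remainder of order $s$ uniformly over the whole space. Curves and responses are bounded by one, and the spectral tails of the design are at most $k^{1-\nu}$, where $\nu\ge1$. For $s\le2$, the minimax integrated squared risk is at least of order $(\log n)^{1-\nu}$. For $s>2$, the operator is determined by $m(m+1)/2$ successively chosen inner products, and the risk decays polynomially without any small ball condition. For $s>1+2m\nu$, its exact order is $n^{-\nu/(\nu+1)}$, as in the functional linear model. That rate is impossible for $s<1+(m-1)\nu/2$. The upper bound extends to the average prediction error for stationary data with martingale difference errors. If the expansion is required only on a ball of radius $R\in[1,\sqrt2)$, the logarithmic lower bound holds for every $s$.

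**Keywords:** functional data analysis; local polynomial estimation; locating function; minimax lower bound; multiple index model; Kolmogorov entropy

**Mathematics Subject Classification:** 62G08, 62R10, 62C20

## 1. Introduction

Functional data analysis treats each observed curve as one point of an infinite-dimensional space. We refer to [19] for linear models and to [11] for nonparametric methods. The accuracy of the latter is usually governed by small ball probabilities, and it can be very poor. Mas [17] and Meister [18] proved lower bounds slower than every power of the sample size, and Adcock et al. [1] obtained related bounds for Hölder operators of any finite order. Polynomial rates are known under further structure. Cai and Yuan [6] treated the linear model, and Chen et al. [8] treated models with finitely many fixed indices. Jirak et al. [13] reached polynomial pointwise rates for infinitely differentiable operators and exponentially decaying spectra. In finite dimension, Kereta et al. [14] let a single index vary along an underlying curve.

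Local polynomial fitting [9] is the classical way to reduce bias, and functional local linear estimators were developed in [2, 3, 10]. The approach of Barrientos-Marin et al. [3] regresses the response on one scalar $\beta(X,x)$, called a locating function. Bouanani and Bouzebda [4] extended it to polynomials of any degree $p$ and to strongly mixing data. They state a bias of order $h^{p+1}$, obtained by expanding the regression operator itself in powers of $\beta$; see the display preceding (6.2) in [4]. The locating function they propose is linear, $\beta(z,x)=\langle\theta,z-x\rangle$, with $\theta$ adapted to the data.

The aim of this article is to find how far this construction can be taken. We allow $m$ linear locating functions, chosen afresh at each point, and assume no regularity of the choice. For $p=1$, the expansion says only that the operator is smooth, and no polynomial rate is possible. For $p\ge2$, an expansion valid throughout the space forces a global structure. The operator may still involve infinitely many directions, but it can be estimated at a polynomial rate, with finite smoothness and no small ball condition. Once the order exceeds a threshold linear in $m$, we find the exact minimax rate. A lower bound shows that a threshold linear in $m$ is necessary.

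Several ingredients are borrowed. The geometric one is a lemma of Hartman and Nirenberg [12] on degenerate gradient maps; in finite dimension, their cylinder theorem already gives our structural result for $m=1$. The induction on $m$ adapts the argument that bounds the decision tree depth of a Boolean function by its certificate complexity [5]. The estimator uses exponential weights [7], with Gaussian perturbations of linear forms as in [16]. To our knowledge, the structural theorem for $m\ge2$ and the resulting entropy and risk bounds are new.

Section 2 defines the model. Section 3 gives the structural theorem and the upper bound, and Section 4 the lower bounds. Section 5 lists what remains open. The main proofs are in Section 6. The lemmas are proved in Appendix A, and standard tools are recalled in Appendix B.

## 2. Local polynomial expansions

Let $\mathcal H$ be an infinite-dimensional real separable Hilbert space. We write $B_t$ for the closed ball of radius $t$ about the origin and $\Pi_E$ for the orthogonal projection onto a subspace $E$. The estimator of $r(x)=\mathbb E(Y\mid X=x)$ studied in [4] is the coefficient $c_0$ in the minimizer of
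$$\sum_{i=1}^n\Big(Y_i-\sum_{l=0}^p c_l\,\beta^l(X_i,x)\Big)^2K\big(h^{-1}\delta(x,X_i)\big).$$
The following class formalizes the underlying expansion, for linear locating functions.

**Definition 2.1.** Let $s>0$, let $m\ge1$ be an integer, and let $p$ be the largest integer smaller than $s$. A function $r:\mathcal H\to[-1,1]$ belongs to $\mathcal L(s,m)$ if, for every $x\in\mathcal H$, there are $\theta_1(x),\dots,\theta_m(x)\in\mathcal H$ and a polynomial $P_x$ of degree at most $p$ such that
$$\big|r(x+u)-P_x\big(\langle\theta_1(x),u\rangle,\dots,\langle\theta_m(x),u\rangle\big)\big|\le\|u\|^s,\qquad \|u\|\le1.\tag{2.1}$$
We denote the polynomial in (2.1) by $T_x(u)$ and the span of the $\theta_j(x)$ by $E_x$. The same class on $\mathbb R^d$ is denoted by $\mathcal L_d(s,m)$.

The setting of [4] corresponds to $m=1$ and $s=p+1$. Measuring the remainder by the norm is a weaker requirement than measuring it by the locating function.

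**Remark 2.2.** For $s\le2$, every function with bounded $s$-Hölder norm has a nonzero multiple in $\mathcal L(s,1)$: when $p=1$, take $\theta_1(x)=\nabla r(x)$.

Throughout, $c$ and $C$ are positive constants depending only on $s$, $m$ and the parameters $\nu$, $R$ below. They never depend on a dimension. We fix a smooth function $\varphi$ with compact support in $(-1/2,1/2)$, such that $\varphi(0)=1$, $\varphi'(0)=0$ and $\varphi''(0)<0$.

## 3. Main results for the regression operator

### 3.1. Rigidity

**Theorem 3.1.** *Let $s>2$ and $r\in\mathcal L(s,m)$. Then $r(x)$ is determined by $m$ successive projections $\Pi_{F_1}x,\dots,\Pi_{F_m}x$ onto mutually orthogonal subspaces. Here $F_1$ depends only on $r$, each $F_j$ depends only on $r$ and the preceding projections, and $\dim F_j\le m+1-j$.*

*Thus $m(m+1)/2$ inner products suffice. For $m=1$, we have $r(x)=g(\langle\theta,x\rangle)$ with one fixed $\theta$.*

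**Remark 3.2.** Let $x_k$ denote coordinates in an orthonormal basis. For small $c$, both
$$c\sum_{k\ge2}\varphi(x_1-k)\sin x_k\quad\text{and}\quad c\big[\varphi(x_1)\varphi(x_2-1)+\varphi(x_2)\varphi(x_3-1)+\varphi(x_3)\varphi(x_1-1)\big]$$
belong to $\mathcal L(s,2)$, because their terms have separated supports. The first is not a function of finitely many fixed indices. The second needs three inner products. Indeed, any nonzero first direction lies outside one of the three coordinate planes. On a hyperplane orthogonal to it, the Hessian then has rank two somewhere, so one further inner product is not enough.

### 3.2. Rates of convergence

Fix $\nu\ge1$. We use the following conditions.

**(H1)** The $X_i$ have a common law $P$ carried by $B_1$, and for some orthonormal basis $(\psi_l)$,
$$\sum_{l\ge k}\mathbb E\langle\psi_l,X_1\rangle^2\le k^{1-\nu},\qquad k\ge1.$$

**(H2)** $|Y_i|\le1$ and $\mathbb E\big(Y_i\mid X_i,(X_l,Y_l)_{l<i}\big)=r(X_i)$.

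**(H3)** $r\in\mathcal L(s,m)$.

**Theorem 3.3.** *Let $s>2$ and $n\ge2$. There are estimators $\widehat r_i$, depending only on $s,m,\nu,n$ and the first $i-1$ observations, such that under (H1)–(H3),*
$$\frac1n\sum_{i=1}^n\mathbb E\big(\widehat r_i(X_i)-r(X_i)\big)^2\le C\,n^{-\frac{\nu}{\nu+1}}+C\Big(\frac{\log^2n}{n}\Big)^{\frac{s-1}{s-1+2m}}.\tag{3.1}$$
*For independent observations, $\widehat r=n^{-1}\sum_i\widehat r_i$ satisfies the same bound for $\mathbb E\|\widehat r-r\|_{L^2(P)}^2$.*

*Over the subclass of operators depending on $m$ fixed unknown indices, there are estimators for which the last term can be replaced by $Cn^{-2s/(2s+m)}$.*

### 3.3. Comments on the conditions

The basis in (H1) need not be known. For $\nu=1$, every law on $B_1$ is admitted. For $\nu>1$, every law on the ellipsoid $\sum_l l^{\nu-1}\langle\psi_l,x\rangle^2\le1$ is admitted.

Condition (H2) makes the errors martingale differences. It neither implies nor follows from the mixing condition of [4], and it leaves the dependence among the covariates unrestricted.

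Condition (H3) concerns the whole space, and Theorem 4.1(iii) shows why this matters. It is a condition on the expansion itself. We do not study cancellations of the bias caused by averaging over a particular design.

## 4. The minimax risk

Let
$$\mathcal M_n=\inf_{\widehat r}\ \sup\ \mathbb E\|\widehat r-r\|^2_{L^2(P)},$$
where the supremum is over all i.i.d. samples of size $n\ge2$ satisfying (H1)–(H3).

**Theorem 4.1.**

*(i) For every $s>0$,*
$$\mathcal M_n\ge c\Big(n^{-\frac{\nu}{\nu+1}}+n^{-\frac{2s}{2s+m}}+n^{-\frac{2s}{2s+m-1+2/\nu}}\Big).$$

*(ii) If $s\le2$, then $\mathcal M_n\ge c(\log n)^{1-\nu}$.*

*(iii) Let $1\le R<\sqrt2$. If $r$ is defined only on $B_R$, and (2.1) is required only for $x,x+u\in B_R$, then the bound in (ii) holds for every $s>0$.*

The operators used in (ii) have derivatives of every order, each bounded independently of $n$. Smoothness alone therefore does not explain the change at $s=2$. Comparing the exponents in Theorems 3.3 and 4.1, and using Theorem 3.1 when $m=1$, gives the following.

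**Corollary 4.2.** *Let $s>2$.*

*(i) If $s>1+2m\nu$, then $\mathcal M_n\asymp n^{-\nu/(\nu+1)}$.*

*(ii) If $m=1$, then $\mathcal M_n\asymp n^{-\nu/(\nu+1)}+n^{-2s/(2s+1)}$.*

*(iii) If $s<1+(m-1)\nu/2$, then $\mathcal M_n$ exceeds $n^{-\nu/(\nu+1)}$ by a positive power of $n$. If also $\nu<2$, it exceeds the minimax risk for $m$ fixed indices by a positive power of $n$.*

## 5. Concluding remarks

With linear locating functions, passing from local linear to local quadratic expansions changes the statistical model. Local linear expansions exist for all smooth operators and allow at best logarithmic minimax rates. Expansions of higher order, valid throughout the space, exist only for the structured operators of Theorem 3.1. For these operators, small ball probabilities no longer limit the integrated risk to logarithmic rates.

Our bounds do not determine the exact rate when $m\ge2$ and $2<s\le1+2m\nu$. We also leave open the case of balls of finite radius $R\ge\sqrt2$. Finally, our estimator is an aggregate over a large family. It is neither adaptive nor computationally efficient, and we do not claim its rate for the estimator of [4].

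## 6. Proofs of the main results

For a $C^2$ function $f$ on a Hilbert space, put
$$W_f(x)=\mathbb R\,\nabla f(x)+\operatorname{ran}\nabla^2f(x).$$
Write $f\in\mathcal R_k$ if $\dim W_f(x)\le k$ for all $x$. The class $\mathcal R_k$ is stable under scalar multiplication and under precomposition with continuous affine maps. Moreover, $\mathcal R_k+\mathcal R_l\subset\mathcal R_{k+l}$, and $\mathcal R_0$ consists of the constants.

**Lemma 6.1.** *Let $s>2$ and let $r$ belong to $\mathcal L(s,m)$ or $\mathcal L_d(s,m)$. Then $r$ is $C^p$, its derivatives of order at most $p$ are bounded by $C$, and*
$$\|D^kr(x+u)-D^kT_x(u)\|\le C\|u\|^{s-k},\qquad k\le p,\quad\|u\|\le1/2.$$
*In particular, $r\in\mathcal R_m$ and $\operatorname{dist}(\nabla r(x+u),E_x)\le C\|u\|^{s-1}$ for such $u$.*

The next lemma is the form of the Hartman–Nirenberg lemma that we need.

**Lemma 6.2.** *Let $f$ be $C^2$ with $\dim W_f\le k$ on an open set $O$. Let $y\in O$ satisfy $\dim W_f(y)=k$, and let $v\perp W_f(y)$. Then $\nabla f$ and $W_f$ are constant on every segment $y+[0,T]v$ contained in $O$.*

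*Proof of Theorem 3.1.* By Lemma 6.1 and iteration, it suffices to prove the following claim.

> $(\ast)$ If $f\in\mathcal R_k$ and $k\ge1$, there is a subspace $E$ with $\dim E\le k$ such that the restriction of $f$ to every translate of $E^\perp$ belongs to $\mathcal R_{k-1}$.

If $f\in\mathcal R_{k-1}$, take $E=\{0\}$. Otherwise choose $y$ with $\dim W_f(y)=k$, and put $E=W_f(y)$.

Let $g$ be the restriction of $f$ to $z+E^\perp$. Then $W_g(z)\subset\Pi_{E^\perp}W_f(z)$. If $\dim W_g(z)=k$, it follows that $\dim W_f(z)=k$ and $W_f(z)\cap E=\{0\}$. Hence $E^\perp+W_f(z)^\perp$ is the whole space, and the affine subspaces $y+E^\perp$ and $z+W_f(z)^\perp$ intersect. At a common point, Lemma 6.2 shows that $W_f$ equals both $E$ and $W_f(z)$. This is a contradiction. $\square$

The upper bound uses four further lemmas. By the first, the value of $f\in\mathcal R_k$ at a standard Gaussian point is also taken at a point of moderate norm, whatever the dimension.

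**Lemma 6.3.** *For $f\in\mathcal R_k$ on $\mathbb R^d$, let $\varrho_f(x)=\min\{\|x'\|:f(x')=f(x)\}$. If $\xi\sim\mathcal N(0,I_d)$, then*
$$\mathbb E\exp\big(\varrho_f(\xi)^2/4\big)\le2^{k(k+1)/4}.$$

In the next two lemmas, $s>2$ and $\kappa=m/(s-1)$.

**Lemma 6.4.** *Let $r$ belong to $\mathcal L(s,m)$ or $\mathcal L_d(s,m)$, and let $0<\eta\le1/2$. There are at most $C\eta^{-\kappa}\log(1/\eta)$ subspaces of dimension at most $m$ such that every $\nabla r(x)$, $x\in B_2$, is within $\eta$ of one of them.*

**Lemma 6.5.** *Let $0<\varepsilon\le1/2$ and $d\le C\varepsilon^{-\kappa}\log(1/\varepsilon)$. There is a set $\mathcal G\subset\mathcal L_d(s,m)$ with*
$$\log|\mathcal G|\le C\varepsilon^{-4\kappa}\log^2(1/\varepsilon)$$
*that approximates every member of $\mathcal L_d(s,m)$ within $12\varepsilon$, uniformly on $B_2$.*

Fix any orthonormal basis $(e_l)$ and independent standard normal variables $\omega_l$. Put $\zeta(x)=\sum_l\omega_l\langle e_l,x\rangle$, with value zero where the series diverges. For an integer $J\ge1$, call $\ell=J^{-1/2}\zeta$ a *feature of precision $J$*.

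**Lemma 6.6.** *Assume (H1) and let $\|\theta\|=1$. There is a law for $(\omega_l)$, with Kullback–Leibler divergence at most $(1+\nu)J/2$ from the standard one, under which $\ell(x)\sim\mathcal N(\langle\theta,x\rangle,v(x))$ for each $x\in B_1$, where*
$$v(x)\le1/J,\qquad \int v\,dP\le\nu J^{-\nu}.$$

*Proof of Theorem 3.3.* Let $\varepsilon^2$ be the right-hand side of (3.1) without its constants. We may assume $\varepsilon\le1/2$.

*The estimator.* Put $j_*=\lceil\log_2(1/\varepsilon)\rceil$. For $1\le j\le j_*$ and a large constant $C_0$, put
$$d_j=\lceil C_0\,j\,2^{j\kappa}\rceil,\qquad J_j=\lceil(\varepsilon^{-2}2^{-j})^{1/\nu}\rceil,\qquad d=\sum_jd_j.$$
Then $d\le C\varepsilon^{-\kappa}\log(1/\varepsilon)$ and $\min_jJ_j\ge(2\varepsilon)^{-1/\nu}$. Consider the random function
$$f(x)=G(\ell_1(x),\dots,\ell_d(x)).$$
Under the prior $\pi$, the function $G$ is uniform on the set $\mathcal G$ of Lemma 6.5. The features are independent of each other and of $G$. They form $j_*$ blocks, the $j$th consisting of $d_j$ features of precision $J_j$.

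Let $\widehat r_i$ be the exponentially weighted predictors of Lemma B.1. Taking expectations in that lemma and using (H2), we obtain, for every probability $\mu\ll\pi$,
$$\frac1n\sum_{i=1}^n\mathbb E\big(\widehat r_i(X_i)-r(X_i)\big)^2\le\int\|f-r\|^2_{L^2(P)}\,d\mu+\frac{8\,\mathrm{KL}(\mu,\pi)}n.\tag{6.1}$$

*Choice of $\mu$.* Apply Lemma 6.4 with $\eta=2^{-j}$, take spans, and enlarge them if necessary. This gives nested spaces $\{0\}=V_0\subset\dots\subset V_{j_*}$ with $\dim(V_j\ominus V_{j-1})=d_j$ and
$$\|\Pi_{V_j^\perp}\nabla r\|\le2^{-j}\quad\text{on }B_2,\qquad 1\le j\le j_*.$$
Let $U:\mathbb R^d\to V_{j_*}\subset\mathcal H$ be a linear isometry that maps the $j$th block onto $V_j\ominus V_{j-1}$. Then $g=r\circ U$ belongs to $\mathcal L_d(s,m)$, and the $j$th block of $\nabla g$ has norm at most $C2^{-j}$ on $B_2$. Also,
$$|r(x)-g(U^*x)|\le\varepsilon,\qquad x\in B_1.$$

Under $\mu$, let $G$ be a fixed member of $\mathcal G$ within $12\varepsilon$ of $g$ on $B_2$. Let the features be independent, with the laws given by Lemma 6.6 for the columns of $U$. Then
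$$\mathrm{KL}(\mu,\pi)\le\log|\mathcal G|+C\sum_jd_jJ_j\le C\varepsilon^{-2/\nu}+C\varepsilon^{-4\kappa}\log^2(1/\varepsilon)\le Cn\varepsilon^2.\tag{6.2}$$
Indeed, $\sum_jd_jJ_j\le C\varepsilon^{-2/\nu}\sum_jj\,2^{j(\kappa-1/\nu)}$. This is at most $C\varepsilon^{-2/\nu}$ if $\kappa<1/\nu$, and at most $C\varepsilon^{-2\kappa}\log^2(1/\varepsilon)$ otherwise.

*Approximation error.* Fix $x\in B_1$. Under $\mu$, the variable $f(x)$ has the law of
$$\Phi(\xi)=G(U^*x+D\xi),\qquad\xi\sim\mathcal N(0,I_d),$$
where $D$ is diagonal, with entries $v_j(x)^{1/2}\le J_j^{-1/2}$ in block $j$. Since $\Phi\in\mathcal R_m$, Lemma 6.3 applies to it. Choose $\xi'$ with $\Phi(\xi')=\Phi(\xi)$ and $\|\xi'\|=\varrho_\Phi(\xi)$.

If $\|\xi'\|^2\le\min_jJ_j$, then $U^*x+D\xi'\in B_2$, and the mean value theorem gives
$$|\Phi(\xi)-r(x)|\le13\varepsilon+|g(U^*x+D\xi')-g(U^*x)|\le13\varepsilon+C\varrho_\Phi(\xi)\Big(\sum_j4^{-j}v_j(x)\Big)^{1/2}.$$
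The opposite event has probability at most $C\exp(-\min_jJ_j/4)\le C\varepsilon^2$, and the error on it is at most 2. Since $\mathbb E\varrho_\Phi(\xi)^2\le C$, integration in $x$ yields
$$\int\|f-r\|^2_{L^2(P)}\,d\mu\le C\varepsilon^2+C\sum_j4^{-j}J_j^{-\nu}\le C\varepsilon^2.$$
With (6.1) and (6.2), this proves (3.1). For independent data, $X_i$ is independent of $\widehat r_i$, and the bound for $\widehat r$ follows by convexity.

For $m$ fixed indices, $r=g\circ U^*$ with a linear isometry $U:\mathbb R^m\to\mathcal H$. Use one block of $m$ features of precision $\lceil\varepsilon^{-2/\nu}\rceil$. By Lemma 6.1 and Theorem B.2, we can take $\log|\mathcal G|\le C\varepsilon^{-m/s}$. The same computation applies with $\varepsilon^2=n^{-\nu/(\nu+1)}+n^{-2s/(2s+m)}$. $\square$

*Proof of Theorem 4.1.* Take $Y\in\{-1,1\}$. Suppose that $P$ satisfies (H1), gives mass $w/M$ to each of $M$ points, and gives any remaining mass to the origin. Suppose also that the class realizes every pattern of values $\pm\delta$ at these points, where $\delta\le1/2$, with value zero on any remaining mass.

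Two patterns differing at one point give sample laws with divergence at most $3nw\delta^2/M$. A wrong sign costs at least $w\delta^2/M$ in the loss. Theorem B.3 therefore gives
$$\mathcal M_n\ge c\,w\delta^2\qquad\text{whenever } nw\delta^2\le CM.\tag{6.3}$$

(i) Use coordinates in an orthonormal basis $(\psi_l)$, and put $\tau^2=m^{1-\nu}/2$. Choose $h\le1$ and an integer $J$ with $J^{-\nu/2}\le h$. Let $u$ range over the points of $(h\mathbb Z)^{m-1}$ of norm at most $\tau$, placed in the first $m-1$ coordinates. Let $P$ be uniform on the $M\ge ch^{1-m}J$ points
$$u+\tau J^{(1-\nu)/2}\psi_{m-1+k},\qquad1\le k\le J.$$
Their squared norms are at most $m^{1-\nu}$. Their tails from index $m$ on are at most $(mJ)^{1-\nu}$, and they vanish beyond index $mJ$. Hence (H1) holds.

For signs $\sigma_{u,k}$, set $\theta_u=J^{-1/2}\sum_k\sigma_{u,k}\psi_{m-1+k}$ and
$$r_\sigma(x)=c_1h^s\sum_u\ \prod_{l<m}\varphi\Big(\frac{x_l-u_l}h\Big)\ \sin\frac{\langle\theta_u,x\rangle}h.$$
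Near each point at most one term is nonzero, and it depends on $m$ inner products. Since $\|D^kr_\sigma\|\le Cc_1h^{s-k}$ for $k\le p+1$, the Taylor remainder at distance $t$ is at most
$$Cc_1\min(h^{s-p}t^p,\ h^{s-p-1}t^{p+1})\le Cc_1t^s.$$
Thus $r_\sigma\in\mathcal L(s,m)$ for small $c_1$. Its values on the design are $\sigma_{u,k}\delta$, with $\delta\asymp h^{s-1}J^{-\nu/2}$.

In (6.3), the choice $h=1$, $J=\lceil n^{1/(\nu+1)}\rceil$ gives the first term of (i). The choice $h=n^{-1/(2s+m-1+2/\nu)}$, $J=\lceil h^{-2/\nu}\rceil$ gives the third. For the second, take $h=n^{-1/(2s+m)}$, the uniform law on $(h\mathbb Z)^m\cap B_\tau$, and the usual functions $c_1h^s\sum_u\sigma_u\prod_{l\le m}\varphi((x_l-u_l)/h)$.

(ii) and (iii). In case (ii), put $R=1$. Choose $\gamma\in(0,1/2)$ and $t_0\in(0,1)$ with $2t_0^2>R^2(1+\gamma)$. Random sign vectors and Hoeffding's inequality provide unit vectors $z_1,\dots,z_n$ in a space of dimension $J\le C\log n$, with $\langle z_k,z_l\rangle\le\gamma$ for $k\ne l$. Give these points total mass $w=J^{1-\nu}$. Then (H1) holds.

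For (ii), take
$$r_\sigma(x)=c_1\sum_k\sigma_k\,\varphi(4\|x-z_k\|^2).$$
The supports are separated, so all derivatives are bounded independently of $n$, and Remark 2.2 applies.

For (iii), take
$$r_\sigma(x)=c_1\sum_k\sigma_k\,\varphi\Big(\frac{\langle z_k,x\rangle-1}{1-t_0}\Big).$$
If two of the inner products are at least $t_0$, then $4t_0^2\le(2+2\gamma)\|x\|^2$, so $x\notin B_R$. Near each point of $B_R$, therefore, at most one term is nonzero. Taylor's formula on the convex set $B_R$ gives (2.1) with one locating function.

In both cases, (6.3) applies with $M=n$ and $\delta=c_1$. $\square$

## A. Appendix

We use the following elementary fact.

> (P) If a polynomial of degree at most $p$ on a Hilbert space is bounded by $M$ on a closed ball of radius $t$, then its $k$th derivative is bounded there by $CMt^{-k}$.

To see this, restrict the polynomial to lines through the centre to bound its homogeneous parts, and then polarize.

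*Proof of Lemma 6.1.* Since $|T_x|\le2$ on $B_1$, (P) bounds the derivatives of $T_x$ there. Let $t=\|u\|\le1/2$. By (2.1), the polynomial $w\mapsto T_{x+u}(w)-T_x(u+w)$ is bounded by $Ct^s$ on $B_t$. Hence
$$\|D^kT_{x+u}(0)-D^kT_x(u)\|\le Ct^{s-k}.$$
We have $r(x)=T_x(0)$, and $s-k>1$ for $k<p$. Induction on $k$ therefore shows that $D^kr(x)$ exists and equals $D^kT_x(0)$ for $k\le p$. The displayed bound is then the asserted one, and it gives continuity of $D^pr$. Finally, $\nabla T_x(u)$ and the range of $\nabla^2T_x(0)$ lie in $E_x$. $\square$

*Proof of Lemma 6.2.* The case $k=0$ is trivial. Otherwise put $E=W_f(y)$, $A=\nabla^2f(y)$ and $g=\nabla f(y)$. For small $\lambda>0$, the operator $A+\lambda g\otimes g$ is invertible on $E$. If $g\in\operatorname{ran}A$, this holds because $A$ is invertible on $E$. If not, $(A+\lambda g\otimes g)w=0$ forces $Aw=0$ and $\langle g,w\rangle=0$, so $w\perp E$.

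Put $F=e^{\lambda f}$. The range of $\nabla^2F$ lies in $W_f$ everywhere and equals $E$ at $y$. It suffices to show that $\nabla F$ and $\operatorname{ran}\nabla^2F$ are constant on the segment. Indeed, $\nabla F(y)\perp v$ then makes $F$, and hence $\nabla f$, constant, while the dimension bound gives $W_f=E$.

*Step 1: the local statement.* Write points as $y+a+w$, with $a\in E$ and $w\in E^\perp$. Since $F_{aa}$ is invertible at $y$, the equation $q=\nabla_aF$ has a $C^1$ solution $a(q,w)$ on a convex product neighbourhood of $(q_0,0)$, where $q_0=\nabla_aF(y)$. Put
$$L(q,w)=F(y+a(q,w)+w)-\langle q,a(q,w)\rangle.$$
Then $\nabla_qL=-a$, $\nabla_wL=\nabla_wF$, and
$$L_{ww}=F_{ww}-F_{wa}F_{aa}^{-1}F_{aw}=0,$$
because $\nabla^2F$ has rank at most $k=\operatorname{rank}F_{aa}$.

Thus $L$, and therefore $a$, is affine in $w$, and $\nabla F(y+a(q,w)+w)$ does not depend on $w$. Since $F_{aw}(y)=0$, we have $a(q_0,w)=0$. In particular, $\nabla F$ is constant near $y$ on $y+\ker\nabla^2F(y)$.

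The last conclusion holds at every point of the open set $O_k\subset O$ where $\nabla^2F$ has rank $k$. On a segment inside $O_k$, the points at which its direction lies in $\ker\nabla^2F$ therefore form an open and closed set. If that set is nonempty, $\nabla F$ is constant on the segment.

*Step 2: the rank cannot drop.* For a fixed small $\tau>0$, define
$$z(q,t)=y+a(q,0)+\frac t\tau\big(a(q,\tau v)-a(q,0)\big)+tv.$$
This map is $C^1$ in $q$ and affine in $t$, and $z(q_0,t)=y+tv$. By Step 1, $\nabla F(z(q,\cdot))$ is constant on $[0,\tau]$.

Suppose that $y+[0,t]v\subset O_k$. By compactness, $z(q,[0,t])\subset O_k$ for $q$ near $q_0$. Step 1 then gives $\nabla F(z(q,t))=\nabla F(z(q,0))$. Differentiating at $q_0$, we get
$$\nabla^2F(y+tv)\,\partial_qz(q_0,t)=\nabla^2F(y)\,\partial_qz(q_0,0).$$
The right-hand side has range $E$. By continuity, the identity would persist at a first exit time from $O_k$ in $[0,T]$, and it would force rank $k$ there. Hence there is no such exit, and the range is $E$ throughout. $\square$

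*Proof of Lemma 6.3.* The function $\varrho_f$ is lower semicontinuous, hence measurable. We use induction on $k$, noting that $\varrho_f=0$ when $k=0$. Take $E$ from $(\ast)$. For $a\in E$, the function $f_a=f(a+\cdot)$ on $E^\perp$ belongs to $\mathcal R_{k-1}$, and
$$\varrho_f(a+w)^2\le\|a\|^2+\varrho_{f_a}(w)^2.$$
Integrate first in $w$, and then use $\mathbb E\exp(\|\Pi_E\xi\|^2/4)\le2^{k/2}$. $\square$

**Lemma A.1.** *For each $d$ there is a random vector $Z$ in $\mathbb R^d$ with the following property. For all $f\in\mathcal R_m$, $x\in B_2$, $\eta>0$ and $0<h\le1$,*
$$\mathbb P\big(\exists z:\ \|z-Z\|\le h,\ \|\nabla f(z)-\nabla f(x)\|<\eta\big)\ge ch^m.$$

*Proof.* Choose $A>1$ with $2^{m(2m+1)/2}e^{-(A-1)^2/4}\le1/2$, and put $R_i=3A^i$. Let the law of $Z$ be the equal mixture of $\mathcal N(0,R_i^2I_d)$, $0\le i\le m$. Consider the nonempty increasing open sets
$$O_i=\{z:\|z\|<R_i,\ \|\nabla f(z)-\nabla f(x)\|<\eta\},\qquad0\le i\le m+1.$$
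For some $i\le m$, the maximum of $\dim W_f$ is the same on $O_i$ and on $O_{i+1}$. Let $y\in O_i$ attain it. Put $E=W_f(y)$, $q=\nabla f(y)$ and $y_0=\Pi_Ey$. Lemma 6.2 gives
$$\nabla f=q\quad\text{on }(y_0+E^\perp)\cap\{\|z\|<R_{i+1}\}.\tag{A.1}$$
Indeed, a segment from $y$ in this convex set cannot leave $O_{i+1}$, since the gradient would still equal $q$ at its first exit.

For $v\in\mathbb R^d$ and $t>0$, the function
$$g_t(w)=t^{-1}\big[f(y_0+R_iw+tv)-f(y_0+R_iw)\big],\qquad w\in E^\perp,$$
belongs to $\mathcal R_{2m}$. By (A.1), it tends to $\langle v,q\rangle$ uniformly on $\|w\|\le A-1$ as $t\to0$.

Let $\xi$ be standard Gaussian in $E^\perp$. By Lemma 6.3, the event $\varrho_{g_t}(\xi)\le A-1$ has probability at least $1/2$. With probability at least $1/2$, it therefore occurs for infinitely many $t\in\{1,1/2,1/3,\dots\}$. Passing to the limit, we obtain
$$\mathbb P\big(\langle v,\nabla f(y_0+R_i\xi)-q\rangle=0\big)\ge1/2\qquad\text{for every }v.$$
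Integration over a standard Gaussian $v$ gives $\mathbb P(\nabla f(y_0+R_i\xi)=q)\ge1/2$.

In the $i$th component of the mixture, $\Pi_{E^\perp}Z$ has the law of $R_i\xi$. Independently, $\|\Pi_EZ-y_0\|\le h$ with probability at least $ch^m$, because $\dim E\le m$ and $\|y_0\|\le R_i\le C$. Take $z=y_0+\Pi_{E^\perp}Z$. $\square$

*Proof of Lemma 6.4.* Let $x_1,\dots,x_K\in B_2$ have gradients at mutual distance at least $\eta/2$. Let $\bar r$ be the restriction of $r$ to the finite-dimensional span of the $x_k$ and the $\nabla r(x_k)$. It still satisfies (2.1), and it has the same gradients at the $x_k$.

Apply Lemma A.1 to $\bar r$, with tolerance $\eta/8$ and $h=c\eta$. Since $\nabla\bar r$ is $C$-Lipschitz, each of the disjoint events $\|\nabla\bar r(Z)-\nabla r(x_k)\|<\eta/4$ has probability at least $c\eta^m$. Hence $K\le C\eta^{-m}$. We may therefore take the family maximal, so that its gradients form an $\eta/2$-net of $\nabla r(B_2)$.

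Apply Lemma A.1 again, with tolerance $\eta/4$ and $h=c\eta^{1/(s-1)}$. By Lemma 6.1, on an event of probability at least $c\eta^\kappa$,
$$\operatorname{dist}(\nabla r(x_k),E_Z)\le\eta/4+Ch^{s-1}\le\eta/2,$$
where $E_Z$ refers to the expansion of $\bar r$.

Take $N=\lceil C\eta^{-\kappa}\log(1/\eta)\rceil$ independent copies of $Z$, with $C$ so large that $K(1-c\eta^\kappa)^N<1$. For some realization, every $k$ is served by one of the copies. The corresponding spaces $E_Z$ have the required property. $\square$

*Proof of Lemma 6.5.* Put $h=\varepsilon^{1/s}$ and $\eta=c_0\varepsilon h$, with $c_0$ small. We assign a code in two parts to each $r\in\mathcal L_d(s,m)$.

First, apply Lemma 6.4 with accuracy $\eta/2$, obtaining at most $N=\lceil C\eta^{-\kappa}\log(1/\eta)\rceil$ subspaces. Replace an orthonormal basis of each by nearby points of a fixed $c\eta$-net of the unit sphere. Since $\|\nabla r\|\le C$, the resulting list of subspaces approximates $\nabla r(B_2)$ within $\eta$. There are at most $\exp(CNd\log(1/\eta))$ possible lists.

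Second, for each pair $E,E'$ in the list, possibly equal, record the restriction of $r$ to $(E+E')\cap B_2$ with accuracy $\varepsilon$. By Lemma 6.1 and Theorem B.2, there are at most $\exp(C\varepsilon^{-2m/s})$ possibilities for each pair.

Since $d\le CN$ and $2\kappa(s+1)/s+2m/s=4\kappa$, the logarithm of the number of codes is at most
$$CNd\log(1/\eta)+CN^2\varepsilon^{-2m/s}\le C\varepsilon^{-4\kappa}\log^2(1/\varepsilon).$$

Now let $r$ and $r'$ have the same code. Put $f=r-r'$ and $M=\max_{B_2}|f|$. We show that $M\le12\varepsilon$, and we may assume that $M=\max_{B_2}f\ge\varepsilon$.

For $z\in B_2$, the closed ball with centre $(1-h/4)z$ and radius $h/2$ contains $z$ and lies in $B_2$. On this ball, the Taylor polynomial of $f$ at $z$ is bounded by $M+2h^s\le3M$. By (P),
$$\|\nabla f\|\le C_1M/h\quad\text{on }B_2,\tag{A.2}$$
where $C_1$ depends only on $s$.

Let $z$ maximize $f(z)-\varepsilon\|z\|^2$ on $B_2$. Then $f(z)\ge M-4\varepsilon$. Whether $z$ is in the interior or on the boundary, the first-order condition gives
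$$\nabla f(z)=\lambda z\quad\text{for some }\lambda\ge2\varepsilon.$$
The vector $\nabla f(z)=\nabla r(z)-\nabla r'(z)$ is within $2\eta$ of $E+E'$ for some pair in the common list. Hence $z$ is within $\eta/\varepsilon=c_0h$ of $z'=\Pi_{E+E'}z\in B_2$. The second part of the code gives $|f(z')|\le2\varepsilon$. By (A.2),
$$M-4\varepsilon\le f(z)\le2\varepsilon+C_1c_0M.$$
With $c_0\le1/(2C_1)$, this yields $M\le12\varepsilon$. Form $\mathcal G$ by choosing one function for each code that occurs. $\square$

*Proof of Lemma 6.6.* Under the standard law, the variables $\zeta(\psi_k)$ are independent and standard normal. For each $x$, we have $\zeta(x)=\sum_k\zeta(\psi_k)\langle\psi_k,x\rangle$ almost surely.

Put $t_k=\min(k/J,1)^\nu$. Change the measure by the density, depending only on the $\zeta(\psi_k)$, that makes them independent with laws $\mathcal N(\sqrt J\langle\theta,\psi_k\rangle,t_k)$. This density exists because only finitely many variances change and the means are square summable. The divergence is
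$$\frac12\sum_k\big(J\langle\theta,\psi_k\rangle^2+t_k-1-\log t_k\big)\le\frac J2+\frac\nu2\log\frac{J^J}{J!}\le\frac{(1+\nu)J}2.$$
Under the new law, $\ell(x)$ is normal with mean $\langle\theta,x\rangle$ and variance $v(x)=J^{-1}\sum_kt_k\langle\psi_k,x\rangle^2\le1/J$. Summation by parts and (H1) give
$$\int v\,dP\le\frac1J\sum_{k=1}^J(t_k-t_{k-1})k^{1-\nu}\le\nu J^{-\nu}.\qquad\square$$

## B. Appendix

For convenience, we collect the standard results used above.

**Lemma B.1** (exponential weights; see [7]). *Let $\pi$ be a probability on a jointly measurable family of functions with values in $[-1,1]$, and let $|Y_i|\le1$. Put*
$$d\pi_i\propto\exp\Big(-\frac18\sum_{l<i}(Y_l-f(X_l))^2\Big)d\pi,\qquad\widehat r_i(x)=\int f(x)\,d\pi_i.$$
*For every data sequence and every probability $\mu\ll\pi$,*
$$\sum_{i=1}^n(Y_i-\widehat r_i(X_i))^2\le\int\sum_{i=1}^n(Y_i-f(X_i))^2\,d\mu+8\,\mathrm{KL}(\mu,\pi).$$

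Indeed, $u\mapsto e^{-(y-u)^2/8}$ is concave on $[-1,1]$ when $|y|\le1$. Jensen's inequality and telescoping bound the left-hand side by $-8\log\int\exp\big(-\frac18\sum_i(Y_i-f(X_i))^2\big)d\pi$. A second application of Jensen's inequality gives the result.

**Theorem B.2** ([15]). *Consider the $C^p$ functions on $\mathbb R^k$ whose derivatives up to order $p$ are bounded by $A$ and whose $p$th derivatives are $(s-p)$-Hölder with constant $A$. For $0<\varepsilon\le1$, their restrictions to $B_2$ have $\varepsilon$-entropy at most $C(k,s,A)\,\varepsilon^{-k/s}$ in the uniform norm.*

**Theorem B.3** (Assouad's lemma; [20, Theorem 2.12]). *Let $\mathbb P_\sigma$, $\sigma\in\{-1,1\}^M$, be probability laws with $\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le A$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then, for every estimator of $\sigma$, there is a $\sigma$ under which the expected number of wrong coordinates is at least $Me^{-A}/4$.*
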